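# A short proof that conjugate priors on a Sobolev space miss the pointwise minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Zhao (Statist. Probab. Lett. 58 (2002) 23) proved that no fixed Gaussian prior on the Sobolev space $S_q$ yields Bayes estimators of $f(x_0)$ with the minimax rate over balls in $S_q$. We give a short proof by exhibiting a parameter at which the bias is too large. One covariance identity and the Cauchy–Schwarz inequality replace the matrix inequalities of the original argument. The prior may have any mean and any covariance, singular or not.

*Keywords:* Nonparametric regression; Pointwise risk; Gaussian prior; Posterior mean; Maximum bias

## 1. Introduction

Gaussian priors are a common choice in nonparametric regression because their posterior means are linear in the data. If the regression function $f$ is assumed to lie in a Sobolev space, it is natural to ask that the prior live on that space too. Zhao (2000) showed that such a prior cannot give the minimax rate for estimating all of $f$. Li and Zhao (2002, Theorem 3.2) showed the same for estimating a single value $f(x_0)$. This note gives a simpler proof of the second result.

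The difficulty is that the prior covariance $\Sigma$ need not be diagonal, while the bias involves $(I+n\Sigma)^{-1}$. Li and Zhao restrict this inverse to a block of frequencies and maximize the bias over an ellipsoid. They then recover information about $\Sigma$ from two matrix inequalities. One compares the inverse of a submatrix with a submatrix of the inverse, and the other is a trace bound proved by optimizing over eigenvalues.

We instead evaluate the bias along the direction $(I+n\Sigma)h$, where $h$ is a block of the coefficients of the evaluation functional. The inverse cancels, and it remains only to bound the Sobolev norm of one vector. The use of the bias alone, the block $m<i\le 2m$ with $m$ of order $n^{1/(2q)}$, and the role of the prior's second moment all come from Li and Zhao. Testing an affine estimator along a single segment is also a familiar device; see Donoho (1994). What is new here is the choice of direction, which makes the matrix analysis unnecessary.

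We know of no other published proof for general $\Sigma$. Knapik et al. (2011) obtain rates for linear functionals under diagonal Gaussian priors, and Arbel et al. (2013) give a pointwise lower bound for a sieve prior. Agapiou and Wang (2021) treat all Gaussian priors over certain Besov classes by using the suboptimality of linear estimators there. That route is not available in our problem, where linear estimators do attain the minimax rate (Li and Zhao, 2002, Theorem 3.1).

Two further points deserve mention. The proof gives the stronger form of the theorem noted by Li and Zhao, in which the squared bias alone misses the rate. It also adapts in a few lines to the global problem of Zhao (2000), so that one argument covers both results.

## 2. Preliminaries

As in Li and Zhao (2002), we work with the sequence form of the regression problem,

$$y_i=\theta_i+n^{-1/2}\varepsilon_i,\qquad i=0,1,\ldots,\qquad \varepsilon_i\overset{\text{i.i.d.}}{\sim}N(0,1). \tag{1}$$

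The $\theta_i$ are the coefficients of $f$ in the Fourier basis $\varphi_0=1$, $\varphi_{2k-1}(x)=\sqrt2\cos 2\pi kx$, $\varphi_{2k}(x)=\sqrt2\sin 2\pi kx$. Fix $x_0\in[0,1]$ and put $a_i=\varphi_i(x_0)$. Then $f(x_0)=a'\theta=\sum a_i\theta_i$, and

$$a_{2k-1}^2+a_{2k}^2=2,\qquad k\ge1. \tag{2}$$

Fix $q>\frac12$, write $\|\cdot\|$ for the $\ell_2$ norm, and let

$$\|\theta\|_q^2=\theta_0^2+\sum_{i\ge1}i^{2q}\theta_i^2,\qquad S_q=\{\theta:\|\theta\|_q<\infty\},\qquad S_q(B)=\{\theta:\|\theta\|_q^2\le B\}.$$

(Omitting $\theta_0^2$ enlarges the balls, so our lower bound holds under that convention too.) Since $q>\frac12$, the functional $\theta\mapsto r'\theta$ is continuous on $S_q$ for every bounded sequence $r$. The risk of an estimator $T$ is $R(T,a'\theta)=E_\theta(T-a'\theta)^2$. The minimax risk over $S_q(B)$ has order $n^{-(2q-1)/(2q)}$; see Donoho and Low (1992).

A Gaussian prior on $S_q$ is the law of a jointly Gaussian sequence $X$ with $\|X\|_q<\infty$ almost surely. Write $\mu=EX$, $Z=X-\mu$ and $\Sigma=EZZ'$. Expectations without a subscript refer to (1) with $\theta=X$, independent of $\varepsilon$. The Bayes estimator is $\hat T=E(a'X\mid y)$.

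We start from the same two standard facts as the original proof. The prior has a finite second moment,

$$\|\mu\|_q^2+E\|Z\|_q^2=E\|X\|_q^2<\infty, \tag{3}$$

and the Bayes estimator is affine,

$$\hat T=c+w'y\quad\text{for some } c\in\mathbb R,\ w\in\ell_2 \text{ depending on } n. \tag{4}$$

For completeness we recall the usual arguments.

For (3), let $Q_N$ be a partial sum of $Q=\|X\|_q^2$. Since $EX_i^4\le3(EX_i^2)^2$, Minkowski's inequality gives $EQ_N^2\le3(EQ_N)^2$. Choose $K$ with $P(Q>K)\le\frac1{12}$. By Cauchy–Schwarz, $EQ_N\le K+\frac12EQ_N$, and so $EQ\le2K$.

For (4), joint normality makes $\hat T-a'\mu$ the orthogonal projection of $a'Z$ on the closed linear span of the $y_i-\mu_i$. That span is $\{w'(y-\mu):w\in\ell_2\}$, because $n^{-1}\|w\|^2\le\operatorname{Var}(w'y)\le(n^{-1}+E\|Z\|^2)\|w\|^2$. The choice of version of $\hat T$ does not affect its risk, since the laws of $y$ for $\theta\in\ell_2$ are mutually absolutely continuous.

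## 3. Main results

Write $b(\theta)=E_\theta\hat T-a'\theta$ for the bias of the Bayes estimator at sample size $n$.

**Theorem 3.1** (Li and Zhao, 2002). *For every Gaussian prior on $S_q$, every $x_0\in[0,1]$ and every $B>0$,*

$$\lim_{n\to\infty}\ \sup_{\theta\in S_q(B)}n^{(2q-1)/(2q)}\,b(\theta)^2=\infty. \tag{5}$$

*Since $R(\hat T,a'\theta)\ge b(\theta)^2$, the same holds with the risk in place of the squared bias.*

The proof rests on the following identity. Formally, it is the bias formula $-a'(I+n\Sigma)^{-1}\theta$ for a centered prior, evaluated at multiples of $(I+n\Sigma)h$. We derive it directly.

**Lemma 3.1.** *Let $h$ have finitely many nonzero coordinates and put $g=h+n\Sigma h$. Then $g\in S_q$ and*

$$b(tg)=b(0)-t\,a'h\qquad\text{for all } t\in\mathbb R. \tag{6}$$

**Proof.** By (3), $\Sigma h=E[(h'Z)Z]$ exists as an expectation in $S_q$, so $g\in S_q$. Put $r=a-w$. By (4), $b(\theta)=c-r'\theta$. The error $a'X-\hat T=r'X-c-n^{-1/2}w'\varepsilon$ of a conditional expectation is uncorrelated with $h'y=h'X+n^{-1/2}h'\varepsilon$. This says that $r'\Sigma h=w'h/n$. Hence $r'g=r'h+w'h=a'h$. □

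**Proof of Theorem 3.1.** (1) For even $m\ge2$, let $h_i=a_i$ if $m<i\le2m$ and $h_i=0$ otherwise. By (2),

$$a'h=\|h\|^2=m,\qquad \|h\|_q\le(2m)^q\,m^{1/2}.$$

Let $Z_{>m}$ denote $Z$ with its coordinates $i\le m$ set to zero. Cauchy–Schwarz gives $|h'Z|\le m^{1/2-q}\|Z_{>m}\|_q$. Therefore

$$\|\Sigma h\|_q\le E\big[|h'Z|\,\|Z\|_q\big]\le m^{1/2-q}\eta_m,\qquad\text{where}\quad \eta_m=E\big[\|Z_{>m}\|_q\|Z\|_q\big].$$

By (3) and dominated convergence, $\eta_m\to0$.

(2) Let $g=h+n\Sigma h$, which is nonzero by (6). The two points $\pm\sqrt B\,g/\|g\|_q$ lie in $S_q(B)$, and by (6) their biases differ by $2\sqrt B\,m/\|g\|_q$. Thus

$$\sup_{\theta\in S_q(B)}|b(\theta)|\ \ge\ \frac{\sqrt B\,m}{\|h\|_q+n\|\Sigma h\|_q}\ \ge\ \frac{\sqrt B\,m^{1/2-q}}{2^q+nm^{-2q}\eta_m}. \tag{7}$$

(3) Fix $\delta>0$ and take even integers $m=m(n)$ with $m/n^{1/(2q)}\to\delta$. Then $nm^{-2q}\eta_m\to0$, and (7) gives

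$$\liminf_{n\to\infty}\ n^{(2q-1)/(4q)}\sup_{\theta\in S_q(B)}|b(\theta)|\ \ge\ 2^{-q}\sqrt B\,\delta^{1/2-q}.$$

Since $q>\frac12$, letting $\delta\downarrow0$ proves (5). □

**Remark.** The same identity gives the negative result of Zhao (2000) for estimating all of $f$. Let $\hat\theta=E(X\mid y)$. Eq. (4) and Lemma 3.1 use only that $a$ is bounded, so they apply to each coordinate functional. The two-point comparison in step (2) then gives, for every finitely supported $h\ne0$,

$$\beta_n:=\sup_{\theta\in S_q(B)}\|E_\theta\hat\theta-\theta\|\ \ge\ \frac{\sqrt B\,\|h\|}{\|h\|_q+n\|\Sigma h\|_q}.$$

Let $D=\operatorname{Diag}(1,1^q,2^q,\ldots)$. By (3), the covariance operator $D\Sigma D$ of $DZ$ has finite trace, so its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ satisfy $m\lambda_m\to0$. Choose a unit vector $u$ supported on $m<i\le2m$ and orthogonal to the first $m-1$ eigenvectors, and put $h=Du$. Then

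$$\|h\|\ge m^q,\qquad \|h\|_q\le(2m)^{2q},\qquad \|\Sigma h\|_q=\|D\Sigma Du\|\le\lambda_m.$$

Taking $m/n^{1/(2q+1)}\to\delta$ gives $\liminf n^{q/(2q+1)}\beta_n\ge4^{-q}\sqrt B\,\delta^{-q}$. Letting $\delta\downarrow0$, we obtain

$$\lim_{n\to\infty}\ \sup_{\theta\in S_q(B)}n^{2q/(2q+1)}E_\theta\|\hat\theta-\theta\|^2=\infty.$$
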